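# How Long Until Every True Belief Is Known? Sharp Recovery Times under Social Pressure on Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Interacting Pólya Urn model of opinion dynamics, agents hold fixed inherent beliefs but adjust what they declare to what their neighbors have declared. Tang, Adler, Ajorlou and Jadbabaie showed that a simple estimator eventually recovers each belief on any fixed network. We ask how many rounds are needed to recover all $n$ beliefs on a large network. On every connected unweighted graph, $\exp((c+o(1))\sqrt{\log n})$ rounds suffice, for an explicit constant $c$. On a chain of stars, no estimator can improve this constant. For every sequence of bounded-degree graphs, we find the sharp threshold for the logarithm of the recovery time in terms of a deterministic spreading equation. The time is $\exp(\Theta((\log n)^{1/(d+1)}))$ on $d$-dimensional tori, even for independent random beliefs. On regular graphs of large girth it is a power of $\log n$, and the power stops depending on the degree exactly at degree six.

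## I. Introduction

People who want to fit in do not always say what they think. An observer who wants to predict their private choices must therefore separate conviction from conformity. The *Interacting Pólya Urn model* of Jadbabaie, Makur, Mossel and Salhab [1] makes this problem precise. Each agent repeatedly declares $0$ or $1$, imitating the past declarations of her neighbors with a bias toward her own hidden belief.

An agent reveals little while everyone around her says the same thing. A large network contains many neighborhoods, and some will remain unanimous for a long time by chance. This work determines how long the observer must wait for the last of them, and which networks make the wait longest.

### A. Background Literature

The model was analyzed on the complete graph in [1]. Tang, Adler, Ajorlou and Jadbabaie studied its dynamics on general graphs in [2]. In [3] they derived a belief estimator from maximum likelihood and proved it consistent.

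Two kinds of rates are given in [3] for the time needed to reach error probability $\delta$. The first is a power of $1/\delta$ and is uniform over networks. By a union bound, it recovers all beliefs in $n^{O(1)}$ rounds, which is the best previous uniform bound we know. The second is a power of $\log(1/\delta)$. Its constants come from almost sure limits, so they depend on the network and on the realization. Substituting $\delta=1/n$ into it would predict polylogarithmic recovery, which we show is false even on a cycle. Our proofs use neither estimate.

Several ideas below come from the study of spreading processes.

- Treating an urn as a branching process goes back to Athreya and Karlin [4].
- Our deterministic equation is a form of the mean-field epidemic of Lajmanovich and Yorke [5], without recovery.
- Summing degrees along a shortest path is a device of Feige, Peleg, Raghavan and Upfal [6]. Extremal networks for other spreading models are studied in [7], [8].
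- The order $(\log n)^{1/(d+1)}$ is familiar from Johnson–Mehl cover times [9], [10].
- The growth computations in Section VI follow standard lines. See Biggins [11] for the shape of a branching random walk, and Hoffman and Holzer [12] for Fisher–KPP growth on trees.

### B. Contributions

Let $\bar\gamma$ be the largest permitted bias and $\kappa$ the smaller of the two initial weights. We determine the number of rounds $T$ needed to recover all beliefs, up to a factor $1+o(1)$ in $\log T$.

| Network | $\log T$ | Result |
|---|---|---|
| Worst connected graph | $\bar\gamma\sqrt{2\log n/\kappa}$ | Theorem 1 |
| Any bounded-degree graph $G$ | $\bar\gamma\,S(G)$ | Theorem 2 |
| $d$-dimensional torus | $\bar\gamma\big((d+1)\log n/(\kappa\operatorname{vol}K_d)\big)^{1/(d+1)}$ | Theorem 3 |
| $\Delta$-regular, large girth | $(\bar\gamma/\alpha_\Delta)\log\log n$ | Theorem 4 |

Here $S(G)$ is computed from an ordinary differential equation, $K_d$ is an explicit convex body, and $\alpha_\Delta=1$ exactly when $\Delta\ge6$. In each case the estimator of [3] attains the upper bound, and the lower bound holds for every estimator.

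## II. Model Description

### A. Graph Notation

A *network* is a connected undirected graph $G$ with $n\ge2$ vertices and unit edge weights. Self-loops are allowed, and a loop makes a vertex one of its own neighbors. Vertex $i$ has $d_i$ neighbors. The matrix $W$ has entries $w_{i,j}=1/d_i$ if $j$ is a neighbor of $i$, and $0$ otherwise.

Vectors are rows. We write $e_i$ for a unit vector, $w_i=e_iW$, and $|v|$ for the $\ell^1$ norm. Inequalities and scalar functions act on vectors coordinatewise.

### B. Beliefs and Declarations

Fix constants $1<\underline\gamma\le\bar\gamma$ and $0<\kappa\le1/2$, and put $g=1/\bar\gamma$. Agent $i$ has an unknown bias $\gamma_i$ satisfying

$$\underline\gamma\le\max(\gamma_i,1/\gamma_i)\le\bar\gamma. \tag{1}$$

Her inherent belief is $\phi_i=\mathbb I\{\gamma_i>1\}$. At times $t\ge2$ she declares $\psi_{i,t}\in\{0,1\}$. For $a\in\{0,1\}$ and $t\ge1$, define

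$$N_i^1(t)=\kappa+\sum_{\tau=2}^t\psi_{i,\tau},\quad N_i^0(t)=t-N_i^1(t),\quad \beta_i^a(t)=\frac{N_i^a(t)}t,\quad \mu_i^a(t)=w_i\cdot\beta^a(t).$$

We omit the superscript when $a=1$. Given the history $\mathcal H_t$, the next declarations are independent, with

$$\mathbb P[\psi_{i,t+1}=1\mid\mathcal H_t]=f(\mu_i(t),\gamma_i),\qquad f(\mu,\gamma)=\frac{\gamma\mu}{\gamma\mu+1-\mu}.$$

This is the model of [3] with initialization $b_i^1=\kappa$. Since $1-f(\mu,\gamma)=f(1-\mu,1/\gamma)$ and $f(\mu,g)\ge g\mu$,

$$\mathbb P[\psi_{i,t+1}=a\mid\mathcal H_t]\ge g\mu_i^a(t). \tag{2}$$

For couplings we use independent uniform variables $\omega_{i,t}$ on $[0,1]$, with $\psi_{i,t+1}=\mathbb I\{\omega_{i,t}\le f(\mu_i(t),\gamma_i)\}$.

### C. Recovery of All Beliefs

The estimator of [3] is

$$\widehat\phi_i(t)=\mathbb I\{Z_i(t)>0\},\qquad Z_i(t)=\sum_{\tau=1}^{t-1}\big(\psi_{i,\tau+1}-\mu_i(\tau)\big).$$

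The treatment of ties will not matter.

**Definition 1.** Consider networks $G_n$ with $n\to\infty$.

- We say that $T_n$ rounds *suffice* if, uniformly over biases satisfying (1),
$$\mathbb P[\widehat\phi_i(t)=\phi_i\text{ for all }i\text{ and all }t\ge T_n]\to1.$$
- We say that $T_n$ rounds are *too few* if, for every sequence of estimators using $G_n$ and $\mathcal H_{\lfloor T_n\rfloor}$, there are biases in $\{g,\bar\gamma\}^n$ for which the probability of recovering all beliefs tends to $0$.
- We call $a_n$ the *recovery exponent* if, for every $\epsilon\in(0,1)$, $e^{(1+\epsilon)a_n}$ rounds suffice and $e^{(1-\epsilon)a_n}$ rounds are too few.

### D. Intuition and Organization of Results

Suppose a region has so far declared only $0$. In the clock $s=g\log t$, each agent of bias $g$ spontaneously declares $1$ at rate about $\kappa$, and each such declaration is copied nearby. An agent stays hidden only if nothing happens at any place and time from which dissent could reach her. On a cycle, these places and times form a triangle of area proportional to $s^2$. The probability is then $e^{-cs^2}$, which equals $1/n$ when $s$ is of order $\sqrt{\log n}$.

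Section III turns this picture into a bound involving a spreading equation. Section IV finds the slowest possible growth of that equation, and hence the worst network. Section V proves that the equation gives the exact threshold for bounded degrees. Section VI evaluates the threshold in examples.

## III. Bounds on the Probability of Error

We first introduce the spreading equation. We then use it to bound the error of $\widehat\phi_i$, and give a complementary bound that applies to all estimators.

### A. The Spreading Equation

Let $q(x)=1-e^{-x}$. For $v\ge0$ with $|v|\le1$, consider

$$\dot u(s)=q(u(s))W,\qquad u(0)=v. \tag{3}$$

Write $U(s)=|u(s)|$ and $M(s)=\dot U(s)=\sum_jq(u_j(s))$. The Picard iterates are $u^{[0]}=v$ and $u^{[k+1]}(s)=v+\int_0^sq(u^{[k]}(r))W\,dr$.

**Lemma 1.** The following hold, also on infinite locally finite graphs.

(a) Each $u_j$ is nondecreasing and convex, and $u(s)\le ve^{sW}$. If $y\ge0$, $y(0)\le u(r)$ and $\dot y\le q(y)W$, then $y(s)\le u(r+s)$.

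(b) The iterate $u^{[m]}$ is at most $u$ and is supported within distance $m$ of the support of $v$. If $m\ge10s$, then $|u(s)-u^{[m]}(s)|\le e^{-m}$.

(c) If $k$ is a neighbor of $j$, then $u_k(r+h)\ge h\,q(u_j(r))/d_j$.

(d) If $0<\eta<1$, $u_x(r)\ge a$ and $0\le a\le\eta e^{-h}$, then $u(r+h/(1-\eta))\ge a\,e_xe^{hW}$.

*Proof.* The map $y\mapsto q(y)W$ is nonnegative, order preserving, $1$-Lipschitz in $\ell^1$, and bounded by $yW$. This gives (a) and (c). It also shows that the iterates increase to $u$, with $|u^{[k]}(s)-u^{[k-1]}(s)|\le s^k/k!$. Part (b) follows from $\sum_{k>m}s^k/k!\le10^{-m}e^{10s}$.

For (d), the entries of $a\,e_xe^{(1-\eta)sW}$ stay at most $\eta$ for $s\le h/(1-\eta)$. Since $q(y)\ge(1-\eta)y$ on $[0,\eta]$, part (a) applies. ∎

### B. Upper Bound for the Inherent Belief Estimator

For $s\ge1$, let $T(s)$ be the least integer that is at least $\lceil10s\rceil e^{\bar\gamma(s+1)}$.

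**Lemma 2.** For $a\in\{0,1\}$ and integers $T\ge T(s)$,

$$\mathbb E\,e^{-v\cdot N^a(T)}\le e^{1-\kappa U(s)}.$$

This remains true if some agents at distance more than $\lceil10s\rceil$ from the support of $v$ are forced always to declare $1$.

*Proof.* Let $m=\lceil10s\rceil$, and let $B$ be the set of vertices within distance $m$ of the support of $v$. Write $q_B(y)$ for $q(y)$ with the coordinates outside $B$ set to zero. Define, backwards in time,

$$v_T=v,\qquad v_t=v_{t+1}+\frac gt\,q_B(v_{t+1})W.$$

By (2),

$$\mathbb E[e^{-v_{t+1}\cdot N^a(t+1)}\mid\mathcal H_t]\le e^{-v_{t+1}\cdot N^a(t)}\prod_{j\in B}\big(1-g\mu_j^a(t)q(v_{t+1,j})\big)\le e^{-v_t\cdot N^a(t)}.$$

The expectation in the lemma is therefore at most $e^{-\kappa|v_1|}$.

Put $\sigma_t=\sum_{\tau=t}^{T-1}g/\tau$, so that $\sigma_m\ge g\log(T/m)\ge s+1$. Define $y$ by linear interpolation of $y(\sigma_t)=v_t$ for $m\le t\le T$. This function is nondecreasing and its mesh is at most $1/m$. Hence $\dot y(r)\ge q_B(y(r-1/m))W$ for almost every $r\in[1/m,\sigma_m]$.

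For $k\le m$, the iterate $u^{[k]}$ is supported in $B$. Induction on $k$ thus gives $y(r+k/m)\ge u^{[k]}(r)$ for $0\le r\le s$. By Lemma 1(b), $|v_1|\ge|y(s+1)|\ge U(s)-1$. ∎

**Proposition 1.** Let $c_0=(\log\underline\gamma)^2/(8\bar\gamma)$, $0<\theta\le1$, $H>0$ and $s\ge1$. If $U$ corresponds to $v=\theta w_i$, then

$$\mathbb P[\exists\,t\ge2T(s):\widehat\phi_i(t)\ne\phi_i]\le e^{-c_0H}+2e^{1+\theta H-\kappa U(s)}.$$

*Proof.* Put $T=T(s)$. By Lemma 2 and Markov's inequality, the second term bounds the probability that $T\mu_i^a(T)<H$ for some $a$. Outside this event, monotonicity of the counts gives

$$\sum_{\tau=T}^{2T-1}\mu_i(\tau)(1-\mu_i(\tau))\ge H/4. \tag{4}$$

Let $\chi=\log\gamma_i$ and $K_\mu(x)=\log(1-\mu+\mu e^x)-\mu x$. If $\psi$ is Bernoulli with mean $f(\mu,\gamma_i)$, then $\mathbb Ee^{-\chi(\psi-\mu)}=e^{-K_\mu(\chi)}$. Consequently

$$\exp\Big(-\chi Z_i(t)+\sum_{\tau<t}K_{\mu_i(\tau)}(\chi)\Big)$$

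is a nonnegative martingale of mean one.

We have $K_\mu(0)=K_\mu'(0)=0$ and $K_\mu''(x)\ge e^{-|x|}\mu(1-\mu)$, so $K_\mu(\chi)\ge4c_0\mu(1-\mu)$. An error at time $t\ge2T$ implies $\chi Z_i(t)\le0$. Together with (4), it forces the martingale to reach $e^{c_0H}$. By the maximal inequality, this has probability at most $e^{-c_0H}$. ∎

### C. Silent Agents

Call agent $i$ *silent up to $T$* if she and all her neighbors declare only $0$ through time $T$.

**Lemma 3.** Draw the biases independently, with $\gamma_i=\bar\gamma$ with probability $\pi_i$ and $\gamma_i=g$ otherwise. Any estimator based on $\mathcal H_T$ recovers all beliefs with probability at most

$$\mathbb E\exp\Big(-T^{-\bar\gamma}\sum_{i\text{ silent up to }T}\pi_i(1-\pi_i)\Big).$$

*Proof.* The likelihood is a product of one factor for each $\gamma_i$, so the biases are independent given $\mathcal H_T$. A silent agent has $\mu_i(t)=\kappa/t$. Since $\kappa/(t-\kappa)\le1/t$,

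$$\prod_{t<T}\big(1-f(\kappa/t,\bar\gamma)\big)\ge\prod_{t<T}(1+\bar\gamma/t)^{-1}\ge T^{-\bar\gamma}. \tag{5}$$

Her likelihood ratio for $\bar\gamma$ against $g$ thus lies in $[T^{-\bar\gamma},1]$. Both values have posterior probability at least $\pi_i(1-\pi_i)T^{-\bar\gamma}$. Multiplying the resulting bounds on a correct guess over the silent agents proves the lemma. ∎

## IV. The Worst Network

At the center of a very large star, $q(u)$ soon saturates at $1$, after which $M$ grows at unit speed. We show that no large connected graph is asymptotically slower. The proof first bounds the time needed to cross a path, and then deals with vertices of high degree.

### A. Crossing a Path

**Lemma 4.** There are absolute constants $L\ge3$ and $\delta_0\in(0,1)$ with the following property. For every path $x_0,\dots,x_L$ of distinct vertices,

$$u_{x_0}(r)\ge\delta_0\quad\Longrightarrow\quad u_{x_L}\Big(r+\frac13\sum_{l<L}d_{x_l}\Big)\ge\delta_0.$$

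*Proof.* Set $\eta=10^{-3}$ and $\bar d=L^{-1}\sum_{l<L}d_{x_l}$. For $l<L$, put $\rho_l=(d_{x_l}/\bar d+\eta)/(1-\eta)$. These numbers lie in $[\eta,2L]$ and have average $\bar\rho=(1+\eta)/(1-\eta)$.

Let $J$ be the matrix on $\{0,\dots,L\}$ with $J_{l,k}=1/\rho_l$ when $l<L$ and $|k-l|=1$, and with all other entries zero. Take $\delta_0=\eta e^{-2L/(3\eta)}$. The row sums of $J$ are at most $2/\eta$, so the entries of $\delta_0e_0e^{sJ/\bar d}$ stay at most $\eta$ for $s\le\bar dL/3$. Placed on the path, this vector is a subsolution of (3), because $1/(\rho_l\bar d)\le(1-\eta)/d_{x_l}$. It therefore suffices to find an absolute $L$ for which $(e^{LJ/3})_{0,L}\ge1$.

Expanding the exponential gives

$$(e^{LJ/3})_{0,L}=\sum\frac{(L/3)^m}{m!}\prod_{l<L}\rho_l^{-V_l}. \tag{6}$$

The sum is over nearest-neighbor walks from $0$ stopped at $L$. Here $m$ is the length of the walk and $V_l$ counts its departures from $l$.

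Choose such a walk at random, stepping right surely from $0$ and with probability $11/12$ elsewhere. Each edge is crossed once more rightwards than leftwards, which gives

$$\mathbb EV_0\le\tfrac{11}{10},\qquad \mathbb EV_l=\tfrac65\big(1-11^{-(L-l)}\big)\quad(1\le l<L).$$

Thus $\sum_l|\mathbb EV_l-6/5|=O(1)$ and $\mathbb Em=6L/5+O(1)$. Also $\operatorname{Var}m=O(L)$, since $m$ is a sum of $L$ independent passage times with bounded variances. Stirling's formula and concavity of the logarithm now yield

$$\mathbb E\log m!\le\frac{6L}5\log\frac{6L}{5e}+O(\log L),\qquad \mathbb E\sum_lV_l\log\rho_l\le\frac{6L}5\log\bar\rho+O(\log L).$$

The entropy of the random walk is $\frac{6L}5\log(12\cdot11^{-11/12})+O(1)$. Write (6) as an expectation under this walk and apply Jensen's inequality. We obtain

$$\log(e^{LJ/3})_{0,L}\ge\frac{6L}5\log\frac{10e\cdot11^{-11/12}}{3\bar\rho}-O(\log L),$$

with an absolute implied constant. The numerator exceeds $3.017$ and the denominator is less than $3.007$. The right side is therefore positive for large $L$. ∎

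### B. A Universal Growth Bound

**Proposition 2.** Uniformly over networks with $\log n\ge s^{3/2}$ and initial vectors with $s^{-4}\le|v|\le1$,

$$U(s)\ge(1/2-o(1))s^2\qquad(s\to\infty).$$

*Proof.* We prove

$$M(s)\ge s-O(s^{0.99}) \tag{7}$$

under the weaker assumption $|v|\ge s^{-8}$. Integrating (7) over $[\sqrt s,s]$ then proves the proposition. We may assume that $s$ is large and $M(s)\le s$.

Put $\ell=\log s$, and call $x$ *full* at time $r$ if $u_x(r)\ge\ell$. A full vertex contributes at least $1-1/s$ to $M$, and $q(y)\ge y/(2\ell)$ on $[0,\ell]$. Hence, at every time $r\le s$, there are at most $2s$ full vertices, and

$$\sum_{x\text{ not full}}u_x(r)\le2\ell s. \tag{8}$$

While no vertex is full, $\dot U\ge U/(2\ell)$. By (8), some vertex $y_0$ is full at time $r_0=20\ell^2$.

Let $s^*$ be the first time at which a vertex of degree greater than $s^{1.05}$ is full. Set $s^*=s$ if this does not happen before $s$. We will show that

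$$\text{at least }s^*-O(s^{0.99})\text{ vertices are full at time }s. \tag{9}$$

This implies (7). Indeed, if $s^*<s$, the vertex in question has degree $d>s^{1.05}$, and at least $d-2s$ of its neighbors are not full at time $s$. By Lemma 1(c), they contribute to $M(s)$ at least

$$(d-2s)\,q\big((s-s^*)(1-1/s)/d\big)\ge(s-s^*)(1-O(s^{-0.05})).$$

It remains to prove (9). Put $h=s^{0.95}$ and $D=8s^{1.1}$.

*Step 1: If $u_x(r)\ge s^{-1/2}$ and $r+3h<s^*$, then $d_x\le D$, and some vertex within distance $2$ of $x$ is full at time $r+2h$.*

At time $r+h$, each neighbor of $x$ has $u\ge a:=s^{0.45}/(2d_x)$. If $a\ge\ell$, both conclusions hold. Otherwise each neighbor has $q(u)\ge a/(2\ell)$.

Suppose at least half of these neighbors have no full neighbor at time $r+2h$. During $[r+h,r+2h]$ they send mass at least

$$\frac{d_x}2\cdot h\cdot\frac a{2\ell}=\frac{s^{1.4}}{8\ell}$$

to vertices that are not full at time $r+2h$. This contradicts (8).

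So at least half of them have a full neighbor, whose degree is at most $s^{1.05}$. At time $r+3h$, each vertex in this half has $u\ge s^{-0.1}/2$. Thus $s\ge M(s)\ge d_xs^{-0.1}/8$, which gives $d_x\le D$.

*Step 2: Jumping toward a target.* If $G$ has a vertex of degree greater than $D$, let $z$ be one. Otherwise let $z$ be at distance at least $s^{1.4}$ from $y_0$, which is possible because $\log n\ge s^{3/2}$. The *height* of a vertex is its distance to $z$.

Suppose $u_x(r)\ge\delta_0$ and $r+6h<s^*$. Follow a shortest path from $x$ toward $z$ for up to three steps. By induction, using Step 1 and Lemma 1(c), its $l$th vertex has

$$u\ge\delta_0(h/2D)^l\ge s^{-1/2}\quad\text{at time }r+lh,$$

and has degree at most $D$. There are two consequences.

- If $x$ has height at most $3$, then $d_z\le D$.
- If $x$ has height at least $3$, then at time $r+5h$ there is a full vertex whose height is smaller by between $1$ and $5$. We call the move to this vertex a *jump*.

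*Step 3: Constructing a route.* Starting from $(y_0,r_0)$, we construct pairs $(y_k,r_k)$ with $u_{y_k}(r_k)\ge\delta_0$. We perform a stage whenever $r_k\le s^*-s^{0.99}$. Take the first $L$ steps $y_k=x_0,\dots,x_L$ of a shortest path to $z$.

- In a *light* stage, $d_{x_l}\le s^{0.97}$ for all $l<L$. Use Lemma 4, and set $y_{k+1}=x_L$ and $r_{k+1}=r_k+\frac13\sum_{l<L}d_{x_l}$.
- Otherwise the stage is *heavy*. Obtain $y_{k+1}$ by making $L$ jumps, and set $r_{k+1}=r_k+5Lh$.

These moves are available because $y_k$ has height greater than $6L$ at the start of each stage. If $d_z>D$, a smaller height would let us reach height at most $3$ in at most $6L$ jumps, contradicting Step 2. In the other case, a stage lowers the height by at most three times its duration, so the height stays at least $s^{1.4}-3s$.

*Step 4: Counting.* Each stage lowers the height by at least $L$. The vertices $x_0,\dots,x_{L-1}$ of all stages therefore have distinct heights, so any vertex of $G$ is adjacent to at most three of them.

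By Lemma 1(c), a vertex with $u\ge\delta_0$ and degree at most $s^{0.97}$ makes all its neighbors full within time $2\ell s^{0.97}/\delta_0$. In a light stage, all neighbors of $x_0,\dots,x_{L-1}$ are thus full by time $r_k+s^{0.98}\le s$. It follows that the number of full vertices at time $s$ is at least the total duration of the light stages.

In a heavy stage, the same argument shows that the first $x_l$ of degree greater than $s^{0.97}$ has $u\ge\delta_0$ by time $r_k+s^{0.98}$. After a further time $s^{0.97}$, its neighbors contribute at least $q(\delta_0)s^{0.97}/2$ to $M$. Since $M(s)\le s$, there are $O(s^{0.03})$ heavy stages, of total duration $O(s^{0.98})$.

All stages together last at least $s^*-s^{0.99}-r_0$. This proves (9). ∎

### C. The Sharp Worst-Case Time

Let $D_n=\lceil\exp((\log n)^{2/3})\rceil$. A *chain of stars* on $n$ vertices is a path of $\lfloor n/(D_n+1)\rfloor$ hubs, with the remaining vertices attached as leaves, at least $D_n$ to each hub.

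**Theorem 1.** Let $a_n=\bar\gamma\sqrt{2\log n/\kappa}$. For every sequence of networks and every $\epsilon>0$, $e^{(1+\epsilon)a_n}$ rounds suffice. For chains of stars, $a_n$ is the recovery exponent.

*Proof.* For the upper bound, apply Propositions 1 and 2 with

$$s=(1+\epsilon/2)\sqrt{2\log n/\kappa},\qquad H=\frac{2\log n}{c_0},\qquad\theta=\frac1H.$$

Each agent has error probability at most $n^{-2}+n^{-(1+\epsilon/2)^2+o(1)}$, and $2T(s)\le e^{(1+\epsilon)a_n}$ for large $n$. A union bound finishes this part.

For the lower bound, let $0<\epsilon<1$ and $T=\lfloor e^{(1-\epsilon)a_n}\rfloor$. Mark one leaf in each star. Give the marked leaves independent uniform biases in $\{g,\bar\gamma\}$, and give everyone else bias $g$.

Fix a star. Let $\mu^*(t)$ be the average value of $\beta_k(t)$ that its unmarked leaves would have if the hub always declared $0$. This depends only on the uniform variables of those leaves. Its mean is

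$$m_t=\frac1t\Big(\kappa+\sum_{\tau<t}f(\kappa/\tau,g)\Big)=\frac{g\kappa\log t+O(1)}t,\qquad m_t\le\frac12.$$

Put $x_t=m_t+1/(5T)$. Consider three independent events, each imposed for all $t<T$:

1. $\mu^*(t)\le m_t+1/(10T)$.
2. The uniform variable of the hub exceeds $f(x_t,g)$.
3. The uniform variable of the marked leaf exceeds $f(\kappa/t,\bar\gamma)$.

The hub has at most three neighbors besides its unmarked leaves, and $3/D_n\le1/(10T)$ for large $n$. By induction on $t$, the three events keep the hub and the marked leaf at $0$. The marked leaf is then silent up to $T$.

By Chebyshev's inequality, the first event fails with probability $O(T^3/D_n)=o(1)$. The second has probability

$$\exp\Big(-\sum_{t<T}\big(gx_t+O(x_t^2)\big)\Big)=\exp\Big(-\frac{\kappa g^2}2\log^2T+O(\log T)\Big).$$

The third has probability at least $T^{-\bar\gamma}$, by (5). All three therefore hold with probability at least $n^{-(1-\epsilon)^2-o(1)}$.

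These events are independent across the $n^{1-o(1)}$ stars. With probability tending to one, at least $n^{\epsilon/2}$ marked leaves are silent. Since $T=n^{o(1)}$, Lemma 3 shows that the average success probability of any estimator tends to zero. So does its smallest success probability over the choices of biases. ∎

## V. Recovery on Bounded-Degree Networks

We now show that the spreading equation determines the threshold for each individual graph. Throughout this section the degrees are at most a constant $\Delta$.

**Definition 2.** Let $U_i$ be the total mass of (3) started from $e_i$. Define $S=S(G)$ as the unique solution of

$$\sum_{i=1}^ne^{-\kappa U_i(S)}=1. \tag{10}$$

Write $U_i^*=U_i(S)$. The bound $U_i(s)\le e^s$ and Proposition 2 give, for large $n$,

$$\log\log n\le S\le2\sqrt{\log n/\kappa},\qquad\min_iU_i^*\ge S^2/3. \tag{11}$$

The main task is to reverse Lemma 2. Inequality (2) is nearly an equality only when the opinion in question is rare. We first show that opinion $1$ becomes rare inside a region of bias $g$, and then bound the probability of silence from below.

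### A. Local Consensus

**Lemma 5.** For each $\eta\in(0,1/2)$ there are constants $C_0,c>0$ with the following property. Suppose $(\log t)^{3/2}\le\log n$, and all agents within distance $C_0\log t$ of $j$ have bias $g$. Then

$$\mathbb P[\beta_j(t)>\eta]\le C_0e^{-c\log^2t},$$

even if some more distant agents are forced always to declare $1$.

*Proof.* By increasing $C_0$, we may assume that $t$ is large. Since $\bar\gamma>1$, there is $\zeta\in(0,1)$ such that

$$f\big(x/(1+2\zeta),\bar\gamma\big)\ge(1+2\zeta)x\qquad(0\le x\le1-\eta).$$

Suppose an agent of bias $g$ and all her neighbors have $\beta^0(\tau)\ge x$, where $x\le1-\eta$. Let $(1+\zeta)\tau\le\tau'\le(1+2\zeta)\tau$. Between these times her value of $\mu^0$ is at least $x/(1+2\zeta)$. Each of her declarations is thus $0$ with conditional probability at least $(1+2\zeta)x$.

By a Chernoff bound, except with probability $e^{-c'x\tau}$, she declares $0$ at least $(1+\zeta)x(\tau'-\tau)$ times. In that case

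$$\beta^0(\tau')\ge(1+\zeta^2/2)x. \tag{12}$$

Choose integers $\tau_0<\dots<\tau_k=t$ with successive ratios in $[1+\zeta,1+2\zeta]$ and with $t^b\le\tau_0\le3t^b$. Take the constant $b>0$ small enough that $(1+\zeta^2/2)^k\ge\tau_0$. Note that $k=O(\log t)$.

For an agent $i$ within distance $k$ of $j$, apply Lemma 2 and Proposition 2 with $v=e_i/\log^2t$ and $s=\frac g2\log\tau_0$. If $C_0$ is large enough, they give

$$\mathbb P[N_i^0(\tau_0)<\log^2t]\le e^{-c''\log^2t}.$$

Set $x_0=(\log^2t)/\tau_0$ and $x_{l+1}=\min\{1-\eta,(1+\zeta^2/2)x_l\}$. Repeated use of (12) gives $\beta^0(\tau_l)\ge x_l$ throughout the ball of radius $k-l$ about $j$, and $x_k=1-\eta$. We have excluded $t^{O(1)}$ events. Each has probability $e^{-\Omega(\log^2t)}$, because $x_l\tau_l\ge\log^2t$. ∎

### B. The Probability of Silence

**Proposition 3.** Fix $\epsilon\in(0,1)$ and let $T=\lfloor e^{(1-\epsilon)\bar\gamma S}\rfloor$. For large $n$, each agent $i$ has a ball $B_i'$ of radius $O(S)$ around her and an event $Q_i$ such that:

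(a) $Q_i$ depends only on the uniform variables of agents in $B_i'$;

(b) if $Q_i$ occurs and all biases in $B_i'$ equal $g$, then $i$ is silent up to $T$;

(c) $\mathbb P[Q_i]\ge e^{-(1-\epsilon/3)\kappa U_i^*}$.

*Proof.* Let $u$ solve (3) from $e_i$, and put $s'=(1-\epsilon/2)S$. Choose $\eta\in(0,1/2)$ with $(1-\epsilon)/(1-\eta)^3<1-\epsilon/2$. Let $B$ and $B_i'$ be the balls about $i$ of radii $R=\lceil10\bar\gamma S\rceil$ and $R+1+\lceil C_0\log T\rceil$.

Let $I$ consist of $i$ and her neighbors. By Lemma 1(c), there is a constant $r_0$ such that $u_j(r_0)\ge1/\eta$ on $I$. In particular, $q(u_j(r_0))\ge1-\eta$ there. Set $A=\{j\in B:u_j(s')\ge1\}$, which contains $I$. By convexity of $U_i$,

$$q(1)|A|\le\dot U_i(s')\le\frac{2U_i^*}{\epsilon S}=o(U_i^*). \tag{13}$$

*Step 1: Two dominating processes.* Let $\bar\psi$ be the process in which agents in $B_i'$ have bias $g$ and all others always declare $1$. Under the condition on biases in (b), the coupling gives $\psi\le\bar\psi$.

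Let $t_0$ be a large constant and $t_1=\lceil\exp(S^{2/3})\rceil$. Define

$$\mathcal C=(A\times[t_0,T])\cup(B\times[t_1,T]),\qquad E=\{\bar\mu_j(t)\le\eta\text{ for all }(j,t)\in\mathcal C\}.$$

By Lemma 5, we can choose $t_0$ so that, for each $j\in A$, the conditions on $\{j\}\times[t_0,T]$ hold with probability at least $1/2$. The conditions on $B\times[t_1,T]$ fail with probability at most $e^{O(S)-cS^{4/3}}=o(1)$. All these events are increasing in the uniform variables. Increasing events of independent variables are positively correlated, by Harris's inequality [13]. Therefore

$$\mathbb P[E]\ge2^{-|A|-1}. \tag{14}$$

Define a second process $\tilde\psi$ from the same uniform variables. Agents outside $B$ always declare $1$. An agent $j\in B$ uses the probability

$$\tilde p_j(t)=\begin{cases}f(\min\{\tilde\mu_j(t),\eta\},g),&(j,t)\in\mathcal C,\\ f(\tilde\mu_j(t),g),&\text{otherwise.}\end{cases}$$

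On $E$, induction gives $\bar\psi\le\tilde\psi$ through time $T$. Let $F_t$ be the event that all agents in $I$ declare only $0$ through time $t$ in $\tilde\psi$. This event is also increasing in the uniform variables. The event $Q_i=E\cap F_T$ satisfies (a) and (b).

*Step 2: A lower bound on $\mathbb P[F_T]$.* Put $c_t=g/(1-\eta)^3$ for $t\ge t_1$. For $t<t_1$, put $c_t=C_1$, a large constant. Define

$$\sigma_t=r_0+\sum_{\tau=t}^{T-1}\frac{c_\tau}\tau,\qquad v_t=u(\sigma_t).$$

For large $n$ we have $\sigma_1\le(1-\epsilon)S/(1-\eta)^3+O(S^{2/3})\le s'$. Convexity of $u$ gives

$$v_t\ge v_{t+1}+\frac{c_t}t\,q(v_{t+1})W. \tag{15}$$

Let $Y_t=\mathbb I\{F_t\}e^{-v_t\cdot\tilde N(t)}$. Put $\hat q_j=1$ for $j\in I$ and $\hat q_j=q(v_{t+1,j})$ otherwise. Conditionally on the past, the mean of $Y_{t+1}$ is

$$\mathbb I\{F_t\}\,e^{-v_{t+1}\cdot\tilde N(t)}\exp\Big(-\sum_{j\notin B}v_{t+1,j}\Big)\prod_{j\in B}\big(1-\tilde p_j(t)\hat q_j\big). \tag{16}$$

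By Lemma 1(b), the sum over $j\notin B$ is at most $e^{-R}\le1/T$. We claim that

$$1-\tilde p_j(t)\hat q_j\ge\exp\big(-c_t\,\tilde\mu_j(t)\,q(v_{t+1,j})\big). \tag{17}$$

To see this, use $1-x\ge e^{-x/(1-x)}$ and $\hat q_j\le q(v_{t+1,j})/(1-\eta)$. For $t\ge t_1$, we have $\tilde p_j\le\eta$ and $\tilde p_j\le g\tilde\mu_j/(1-\eta)$, which proves (17).

For $t<t_1$ we have $\tilde p_j\le\tilde\mu_j$, so it suffices to bound $\tilde p_j\hat q_j$ away from $1$. There are three cases:

- If $j\notin A$, then $\hat q_j\le q(1)$.
- If $j\in A$ and $t\ge t_0$, then $\tilde p_j\le\eta$.
- If $t<t_0$, then $\tilde\mu_j\le1-1/(2t_0)$.

These bounds do not depend on $C_1$, so (17) holds once $C_1$ is large enough.

Combining (15)–(17) gives $\mathbb EY_{t+1}\ge e^{-1/T}\mathbb EY_t$. Hence

$$\mathbb P[F_T]\ge\mathbb EY_T\ge e^{-1-\kappa U_i(s')}\ge e^{-2-(1-\epsilon/2)\kappa U_i^*},$$

where the last step uses convexity and $U_i(0)=1$. Harris's inequality, (13) and (14) now give (c). ∎

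### C. The Threshold

**Theorem 2.** Every sequence of networks $G_n$ with bounded degrees has recovery exponent $\bar\gamma S(G_n)$.

*Proof.* Fix $\epsilon\in(0,1)$. For the upper bound, apply Proposition 1 to agent $i$ with $H=U_i^*/c_0$ and $\theta=\min\{1,\epsilon\kappa c_0/4\}$.

By Lemma 1(c), the solution started from $\theta w_i$ dominates $e_i$ after a constant time $C$. At $s=(1+\epsilon/2)S+C$, comparison and convexity show that its mass is at least $(1+\epsilon/2)U_i^*-1$. By (10) and (11), the sum of the error probabilities is at most

$$16\sum_ie^{-(1+\epsilon/4)\kappa U_i^*}\le16e^{-\epsilon\kappa S^2/12}\to0.$$

Also $2T(s)\le e^{(1+\epsilon)\bar\gamma S}$ for large $n$.

For the lower bound, take $T$, $B_i'$ and $Q_i$ from Proposition 3. Use the prior of Lemma 3 with

$$\pi_i=\pi:=\frac1{2\max_j|B_j'|}\ge e^{-O(S)}.$$

All biases in $B_i'$ equal $g$ with probability at least $1/2$. Let $X$ count the agents $i$ for which this happens and $Q_i$ occurs. Each of them is silent, and

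$$\mathbb EX\ge\sum_ie^{-(1-\epsilon/4)\kappa U_i^*}\ge e^{\epsilon\kappa S^2/12}. \tag{18}$$

Indicators belonging to disjoint balls are independent, so $\operatorname{Var}X\le e^{O(S)}\mathbb EX$. Thus $X\ge\mathbb EX/2$ with probability tending to one. It follows that $\pi(1-\pi)T^{-\bar\gamma}X\to\infty$ in probability, and Lemma 3 completes the proof. ∎

## VI. Computing the Recovery Exponent

By Lemma 1(b), the ball of radius $\lceil10s\rceil+1$ about $i$ determines $U_i(s)$ up to an additive error of $1$. We can therefore evaluate $S$ on tori and on graphs of large girth by studying (3) on a lattice and on a tree.

### A. Tori

Define the convex body

$$K_d=\Big\{y\in\mathbb R^d:\ \theta\cdot y\le\frac1d\sum_{k=1}^d\cosh\theta_k\ \text{ for all }\theta\in\mathbb R^d\Big\}.$$

**Theorem 3.** For fixed $d\ge1$, the nearest-neighbor torus $(\mathbb Z/m\mathbb Z)^d$ with $n=m^d$ has recovery exponent

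$$\bar\gamma\left(\frac{(d+1)\log n}{\kappa\operatorname{vol}K_d}\right)^{1/(d+1)}.$$

The same threshold holds for the average success probability when the biases are independent, equal to $\bar\gamma$ with a fixed probability $\pi\in(0,1)$ and to $g$ otherwise.

*Proof.* For the first statement, it suffices to show that $M(s)\sim s^d\operatorname{vol}K_d$ on $\mathbb Z^d$, starting from $e_0$. Let $\Lambda^*$ be the Legendre transform of $d^{-1}\sum_k\cosh\theta_k$. It is convex, $\Lambda^*(0)=-1$, and $K_d=\{\Lambda^*\le0\}$. Fix $\eta\in(0,1/2)$.

A Chernoff bound gives $u_x(s)\le(e^{sW})_{0,x}\le e^{-s\Lambda^*(x/s)}$. By convexity, $\Lambda^*\ge\eta$ outside $(1+\eta)K_d$. Vertices beyond distance $\lceil10s\rceil$ carry total mass at most $1$. Therefore

$$M(s)\le\big((1+\eta)^d\operatorname{vol}K_d+o(1)\big)s^d.$$

Conversely, let $y$ be interior to $K_d$, so that $\Lambda^*(y)<0$. The random walk with kernel $e^{h(W-\mathrm{Id})}$ has rate function $\Lambda^*+1$. By Cramér's theorem, there are $h>0$ and $x\in\mathbb Z^d$ with $\|x/h-y\|\le\eta$ and $(e^{hW})_{0,x}\ge1$. Iterating Lemma 1(d) gives

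$$u_{kx}\big(kh/(1-\eta)\big)\ge\eta e^{-h}\qquad(k\ge0).$$

Take $k=\lfloor s/h\rfloor$ and apply Lemma 1(c). After a time independent of $s$, a neighbor of $kx$ reaches level $1$. That level crosses any edge in time $4d$, and raises the neighboring values to $\log s$ in time $4d\log s$. For large $s$, every lattice point within distance $\eta s$ of $sy$ thus has $q(u)\ge1-1/s$ by time $(1+C_d\eta)s$, where $C_d$ depends only on $d$.

Cover $K_d$ by finitely many balls of radius $\eta$ with interior centers. This gives $M((1+C_d\eta)s)\ge(\operatorname{vol}K_d-o(1))s^d$. Letting $\eta\to0$ proves the asymptotic formula.

For a fixed $\pi$, all biases in $B_i'$ equal $g$ with probability $e^{-O(S^d)}$. Since $U_i^*$ is of order $S^{d+1}$, inequality (18) still holds. The rest of the proof of Theorem 2 is unchanged. ∎

For the cycle, $\operatorname{vol}K_1=2\min_{\theta>0}(\cosh\theta)/\theta\approx3.018$. With the symmetric initialization $\kappa=1/2$, its recovery exponent is about $1.151\,\bar\gamma\sqrt{\log n}$. The chain of stars has exponent $2\bar\gamma\sqrt{\log n}$.

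### B. Regular Graphs of Large Girth

For $\Delta\ge3$, put

$$b=\Delta-1,\qquad\Lambda(\theta)=\frac{e^\theta+be^{-\theta}}\Delta,\qquad\alpha_\Delta=(\log b)\min_{\theta\ge\log b}\frac{\Lambda(\theta)}\theta.$$

**Theorem 4.** Fix $\Delta\ge3$. Connected $\Delta$-regular graphs whose girth divided by $\log\log n$ tends to infinity have recovery exponent $(\bar\gamma/\alpha_\Delta)\log\log n$. Moreover, $\alpha_\Delta=1$ for $\Delta\ge6$, and $\alpha_\Delta<1$ for $\Delta=3,4,5$.

*Proof.* We show that $M(s)=e^{\alpha_\Delta s+o(s)}$ on the $\Delta$-regular tree, starting from $e_o$. Let $\theta$ be the minimizer above.

Fix an end of the tree. Let $\nu(o)=0$, and let $\nu$ increase by one along each edge toward that end. Then $e^{\theta\nu}$ is an eigenfunction of $W$ with eigenvalue $\Lambda(\theta)$. For $x$ at distance $r$ from $o$, choosing the end beyond $x$ gives $u_x(s)\le e^{s\Lambda(\theta)-\theta r}$. With $a=(\log b)/\theta\le1$,

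$$q(u_x(s))\le u_x(s)^a\le e^{\alpha_\Delta s}b^{-r}.$$

Summing over $r\le\lceil10s\rceil$ and using Lemma 1(b) yields $M(s)=O(se^{\alpha_\Delta s})$.

For the lower bound, consider the walk that jumps toward the end at rate $e^\theta/\Delta$ and to each other neighbor at rate $e^{-\theta}/\Delta$. Its transition probability from $o$ to $x$ in time $h$ is

$$(e^{hW})_{o,x}\,e^{\theta\nu(x)-h\Lambda(\theta)}.$$

At time $h$, its value of $\nu$ is $h\Lambda'(\theta)+o(h)$ in probability. Its distance from the ray joining $o$ to the end is tight, because $e^\theta>be^{-\theta}$. Some vertex $x$ with $\nu(x)=h\Lambda'(\theta)+o(h)$ and within bounded distance of this ray therefore has probability $\Omega(1/h)$. Its distance from $o$ is $r=h\Lambda'(\theta)+o(h)$, and

$$\xi:=(e^{hW})_{o,x}\ge\exp\big(h(\Lambda(\theta)-\theta\Lambda'(\theta))-o(h)\big).$$

By optimality, either $\theta\Lambda'(\theta)=\Lambda(\theta)$, or else $\theta=\log b$ and $\theta\Lambda'(\theta)\ge\Lambda(\theta)=1$. In both cases $b^r\min(1,\xi)\ge e^{\alpha_\Delta h-o(h)}$.

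By symmetry and Lemma 1(d), every vertex at distance $kr$ from $o$ has $u\ge\eta e^{-h}\min(1,\xi)^k$ at time $kh/(1-\eta)$. Hence

$$M\big(kh/(1-\eta)\big)\ge\tfrac12\eta e^{-h}\big(b^r\min(1,\xi)\big)^k.$$

Let $k\to\infty$, then $h\to\infty$ and $\eta\to0$. This proves the growth rate. The girth assumption then gives $S\sim(\log\log n)/\alpha_\Delta$, and Theorem 2 applies.

Finally, $\Lambda(\log b)=1$ and $\theta\Lambda'(\theta)-\Lambda(\theta)$ is increasing for $\theta>0$. So $\alpha_\Delta\le1$, with equality exactly when this function is nonnegative at $\log b$. That condition reads $(\Delta-2)\log(\Delta-1)\ge\Delta$, which holds exactly for $\Delta\ge6$. ∎

Numerically, $\alpha_3\approx0.749$, $\alpha_4\approx0.940$ and $\alpha_5\approx0.993$.

## VII. Conclusion

On any connected unweighted network, all inherent beliefs can be recovered in $n^{o(1)}$ rounds. The slowest networks, such as chains of stars, require $\exp((1+o(1))\bar\gamma\sqrt{2\log n/\kappa})$ rounds. For bounded degrees, the estimator of [3] has the optimal recovery exponent on every sequence of graphs. The initialization, which becomes negligible on a fixed network, appears in the leading constant for tori and for the worst case.

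### Limitations and Future Work

The thresholds concern $\log T$ and do not determine the width of the transition. For unbounded degrees we have found the worst case, but not a formula for each graph. Definition 2 should not be expected to give one, since many leaves can be hidden by the same silent hub. The proof of Proposition 2 also uses unit edge weights, and we make no claim for arbitrary weights. Finally, random beliefs are as hard as worst-case beliefs on tori, but their recovery exponent on graphs of exponential growth remains open.
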